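\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{\bf\large The Critical Mesh Size for Global Stabilization of the Penalized Finite Element Chafee--Infante Equation by Bounded Boundary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fine a mesh must be for the penalized piecewise linear finite element approximation of $y_t-\nu y_{xx}=\alpha y-\delta y^3$ to be globally stabilizable from one end of $(0,1)$. The input is bounded by $M\sqrt{\alpha/\delta}$ with $M>1$ fixed, $\ell=\sqrt{\alpha/\nu}$ is large, and the penalty parameter satisfies $e^{-\ell^2}\le\epsilon\le1/(2\ell)$. The critical mesh size is asymptotic to $36\sqrt2\,\theta^{1/4}\ell^{-1}e^{-\ell/\sqrt8}$, where $\theta\in(0,1)$ is an explicit function of $M$ and $\epsilon\ell$. Below it, a nonlinear sampled feedback brings every state exactly to zero, in a time independent of the partition and of $\epsilon$. Just above it, there are quasi-uniform partitions and initial states for which no admissible input makes the solution tend to zero. The obstruction is the pinning of a transition layer by the mesh. A polynomial number of elements suffices on uniform partitions, whereas smooth grading towards the actuator makes the scheme fail with exponentially many. We also prove that small initial states are exactly null controllable, uniformly over all partitions and all $\epsilon\in(0,1]$.
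\end{abstract}

\section{Introduction.}
Let $\nu,\alpha,\delta$ be positive constants. We study the Chafee--Infante (CI) equation with a penalized Dirichlet control,
\begin{equation}\label{pde}
y_t-\nu y_{xx}=\alpha y-\delta y^3\quad\text{in }(0,1),\qquad y(t,0)=0,\qquad \epsilon y_x(t,1)+y(t,1)=u(t).
\end{equation}
Take a partition $0=x_0<\dots<x_N=1$ with element lengths $h_i$, and put $h=\max h_i$. Let $S_h$ be the space of continuous piecewise linear functions vanishing at $0$. The semi-discrete scheme seeks $y_h(t)\in S_h$ such that
\begin{equation}\label{fem}
(y_{ht},\chi)+\nu(y_{hx},\chi_x)+\frac\nu\epsilon\big(y_h(t,1)-u(t)\big)\chi(1)=(\alpha y_h-\delta y_h^3,\chi)\qquad\forall\chi\in S_h .
\end{equation}
The instability is measured by $\ell=\sqrt{\alpha/\nu}$. The zero state has about $\ell/\pi$ unstable modes, and transition layers have width of order $1/\ell$.

Karafyllis and Krstic \cite{KK} stabilized the Dirichlet problem globally by a linear integral feedback, in a range of parameters with at most one unstable mode. Kundu and Singh \cite{KS} introduced \eqref{fem} for this feedback and obtained decay and error estimates for $\alpha<\nu$. In that range the uncontrolled equation is already stable. Modal feedback designs for the continuous problem can be found in \cite{XXZ}. With general controls, the Dirichlet problem needs no restriction on $\ell$. Uncontrolled solutions converge to equilibria, and every equilibrium is joined to zero by a path of steady states bounded by $\sqrt{\alpha/\delta}$. Such paths can be followed by the method of Coron and Tr\'elat \cite{CT}. We ask on which meshes the scheme \eqref{fem} inherits this property.

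Mesh-uniform null controllability of the linear heat equation on uniform one-dimensional grids is due to L\'opez and Zuazua \cite{LZ}. For more general schemes, and for semilinear equations, the usual conclusion is a relaxed one, in which the final state tends to zero with $h$ \cite{ABM,BL,LT}. A transfer principle for discrete Carleman estimates, which covers nonuniform meshes, is given in \cite{LW}. Steady states which act as barriers to constrained controls were studied for the continuous problem in \cite{MRZ,PTZ}. The exponentially weak interaction of transition layers is classical \cite{CP,FH}, and so is their pinning on lattices \cite{GV,Ke}. Our analysis combines these ideas. To our knowledge, a sharp mesh condition for global stabilizability has not been obtained before.

The contributions are as follows. The input is bounded by $M\sqrt{\alpha/\delta}$, with $M>1$ fixed. The first three items assume that $\ell$ is large, $\epsilon\le1/(2\ell)$ and $h\le\ell^{-K}$ for an absolute constant $K$. The negative statements also assume $\epsilon\ge e^{-\ell^2}$ and $\min h_i\ge h/\ell$.
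\begin{itemize}
\item We show that the largest mesh size which guarantees global stabilizability on every partition is asymptotic to
\begin{equation}\label{hstar}
h^*=36\sqrt2\;\theta^{1/4}\sqrt{\frac\nu\alpha}\,\exp\Big(-\sqrt{\frac{\alpha}{8\nu}}\Big),
\end{equation}
with $\theta$ given by \eqref{theta} (Theorem \ref{main}). Thus resolving the layers is far from sufficient.
\item For an individual partition, we give a sufficient condition and a nearly matching obstruction in terms of one explicit sum over the elements (Theorems \ref{global} and \ref{negative}). The obstruction applies to every measurable admissible input, and hence to every feedback law that respects the bound.
\item Uniform partitions, and partitions smoothly graded away from the actuator, need no further mesh condition. Partitions smoothly graded towards the actuator fail for all $N\le e^{\ell/\sqrt8}$ (Theorem \ref{global} and Example \ref{graded}).
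\item For all $\nu,\alpha,\delta$, small states can be steered exactly to zero in any time. The constants are uniform over all partitions, coarse or fine, and all $\epsilon\in(0,1]$ (Theorem \ref{local}).
\end{itemize}
One difficulty is that the consistent mass matrix destroys the maximum principle \cite{TW}, so a discrete steady state is not automatically a barrier. We replace that principle by a comparison of local averages which holds for all times.

We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm\cdot$ are the inner product and norm of $L^2$, and $\norm\cdot_\infty$ is the maximum norm. If $v(0)=0$, then $\norm v_\infty^2\le2\norm v\norm{v'}$.
\item $P_h$ is the $L^2$-projection onto $S_h$, $I_h$ is nodal interpolation, and $\bar p$ is the elementwise mean of a function $p$.
\item $C$ and $c$ are positive constants which never depend on the partition or on $\epsilon$.
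\end{itemize}
Section 2 fixes the scaling and the assumptions. Section 3 analyzes the discrete steady states. Section 4 proves stabilization, and Section 5 proves its failure. Section 6 derives \eqref{hstar} and treats graded meshes. The comparison lemma is proved in the Appendix.

\section{Penalized Control Problem.}
Fix $M>1$ and a tolerance $\eta\in(0,1)$. An input is \emph{admissible} if it is measurable and $|u|\le M\sqrt{\alpha/\delta}$. We distinguish two mutually exclusive properties of \eqref{fem}.

\medskip
\noindent\textbf{(S)} For every $y_h(0)\in S_h$ there is an admissible input such that $y_h(T)=0$ and $\norm{y_h(t)}+|u(t)|\le C\norm{y_h(0)}$ on $[0,T]$. Here $T$ and $C$ depend only on $\nu,\alpha,\delta,M,\eta$.

\medskip
\noindent\textbf{(N)} There is $y_h(0)\in S_h$ such that $\limsup_{t\to\infty}\norm{y_h(t)}>0$ for every admissible input.

\begin{remark}
Under (S), measure the state at the times $nT$ and apply the corresponding input on $[nT,(n+1)T)$. This nonlinear sampled feedback makes zero globally stable in finite time, and therefore globally exponentially stable with any rate. Under (N), no controller with admissible values is globally stabilizing.
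\end{remark}

We replace $x$ by $\ell x$ and $t$ by $\alpha t$, and divide $y_h$ and $u$ by $\sqrt{\alpha/\delta}$. The interval becomes $(0,\ell)$, and we keep the symbols $x_i$ and $S_h$. Put
\[
\beta=\ell\epsilon,\qquad\sigma_i=\ell h_i,\qquad\sigma=\ell h,\qquad f(v)=v-v^3,\qquad a(v,\chi)=(v',\chi')+\beta^{-1}v(\ell)\chi(\ell).
\]
Let $A_h$ be the operator of the form $a$ on $S_h$, and let $E_h(t)=e^{-tA_h}P_h$. The function $D(x)=x/(\ell+\beta)$ belongs to $S_h$ and satisfies $a(D,\chi)=\beta^{-1}\chi(\ell)$. Hence the scheme reads
\begin{equation}\label{scaled}
y_t+A_hy=P_hf(y)+u\,A_hD,\qquad |u|\le M .
\end{equation}
The assumptions are as follows.

\medskip
\noindent\textbf{(A1).} $\ell\ge\ell_0(M,\eta)$, $\ 0<\epsilon\le1/(2\ell)$ and $h\le\ell^{-K}$.

\medskip
\noindent\textbf{(A2).} $\epsilon\ge e^{-\ell^2}$ and $\min h_i\ge h/\ell$.

\medskip
\noindent Here $K\ge8$ is an absolute constant, fixed in Section 5, and $\ell_0$ is sufficiently large. Assumption (A2) is used only for property (N).

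For $U\ge1$ define
\begin{equation}\label{theta}
\theta(U)=\frac{m-1}{m+1},\quad\text{where } m\ge1\text{ solves }\ m+\frac{\epsilon\ell}{\sqrt2}(m^2-1)=U,\qquad\text{and put }\theta=\theta(M).
\end{equation}
This function is increasing and concave, and vanishes at $U=1$. Under (A1) we have $c(M)\le\theta<1$. With $M_\pm=1+(1\pm\eta/2)(M-1)$, concavity gives
\begin{equation}\label{Mpm}
\theta(M_-)\ge(1-\eta/2)\theta,\qquad\theta(M_+)\le(1+\eta/2)\theta,\qquad 1<M_-<M<M_+<2M.
\end{equation}
Let $g(x)=f(\tanh(x/\sqrt2))^2$. For $\xi\in[0,\ell]$ set
\[
\Gamma(\xi)=\frac1{24}\sum_{i=1}^N\sigma_i^2\big(g(x_i-\xi)-g(x_{i-1}-\xi)\big),\qquad
F(\xi)=16e^{-\sqrt2\xi}+16\,\theta e^{-\sqrt2(\ell-\xi)} .
\]
One may read $\Gamma(\xi)$ as the force with which the mesh pushes a layer at $\xi$ towards the actuator. Then $F(\xi)$ is the largest opposing force that the two boundaries can supply. We use the conditions
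\begin{align}
\Gamma(\xi)&\le(1-\eta)F(\xi)-\ell^4\sigma^3\quad\text{for all }\xi\in[0,\ell],\label{C1}\\
\Gamma(\xi)&\ge(1+\eta)F(\xi)+\ell^4\sigma^3\quad\text{for some }\xi\in[0,\ell].\label{C2}
\end{align}
The function $g$ vanishes at $0$ and at $\pm\infty$, and has two humps of height $4/27$. Therefore
\begin{equation}\label{bounds}
\Gamma(\xi)\le\frac{\sigma^2}{81},\qquad F(\xi)\ge32\sqrt\theta\,e^{-\ell/\sqrt2}=\frac{(\ell h^*)^2}{81}.
\end{equation}

\section{Discrete Steady States.}
Assumption (A1) holds throughout this section. Constants depend only on $M$ unless stated otherwise, and $o(1)$ refers to $\ell\to\infty$, uniformly in the partition and in $\beta$.

To define all shooting solutions, we replace $f(v)$ by $v(1-\min(v^2,\ell^2))$, which has Lipschitz constant at most $3\ell^2$. For $s\in\mathbb R$ we seek $\phi=\phi_s\in S_h$ and $p\in C^1[0,\ell]$ with
\begin{equation}\label{shoot}
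\phi'=\bar p,\qquad p'=-f(\phi),\qquad p(0)=s,\qquad\text{and we put }\ U(s)=\phi(\ell)+\beta p(\ell).
\end{equation}
Subscripts $i$ denote nodal values. On the $i$th element, \eqref{shoot} means
\begin{equation}\label{step}
\phi_i+\sigma_i^2\int_0^1(1-r)f\big((1-r)\phi_{i-1}+r\phi_i\big)dr=\phi_{i-1}+\sigma_ip_{i-1}.
\end{equation}
The left side is a strictly increasing bijection in $\phi_i$. Thus $\phi_s$ exists, is unique and is odd in $s$, and $\phi_s(x_1)$ increases strictly with $s$. By the discrete Gronwall inequality, $\phi_s$ and $U(s)$ are Lipschitz in $s$, with a constant depending only on $\ell$. Integration by parts gives
\[
a(\phi,\chi)=(f(\phi),\chi)+\beta^{-1}U(s)\chi(\ell)\qquad\forall\chi\in S_h .
\]
So $\phi_s$ is a steady state for the input $U(s)$. By the next lemma, the truncation of $f$ is inactive when $|U(s)|\le2M$.

\begin{lemma}\label{order}
(i) $\norm{\phi_s}_\infty\le\max(1,|U(s)|)$.

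(ii) If $\phi_{s'}>0$ on $(0,\ell]$ and $|U(s)|<U(s')\le2M$, then $s<s'$.
\end{lemma}
\begin{proof}
Let $w\ge0$ be piecewise linear with $w_i=0$, and let $\chi_i$ be the hat function at $x_i$. For $0\le\Lambda<6/\sigma^2$ we have
\begin{equation}\label{hat}
(w',\chi_i')+\Lambda(w,\chi_i)\le0,
\end{equation}
with strict inequality if a neighbouring value of $w$ is positive.

(i) Suppose that $\phi_i=\max\phi>\max(1,|U(s)|)$, and take $w=\phi_i-\phi$ and $\Lambda=3\ell^2$. By the equation, the left side of \eqref{hat} is at least $(-f(\phi_i),\chi_i)>0$. This is a contradiction. The minimum is treated in the same way.

(ii) Write $\phi=\phi_s$ and $\psi=\phi_{s'}$. If $s\ge s'$, then $r=\max_{i\ge1}\phi_i/\psi_i\ge1$. The function $w=\psi-\phi/r$ is nonnegative. Let $i\ge1$ be the last index with $w_i=0$. Since $|\phi|/r\le w$ where $\phi<0$,
\[
f(\psi)-f(\phi)/r=f(\psi)-f(\phi/r)+\phi^3(r^{-1}-r^{-3})\ge-Cw .
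\]
So for $\Lambda=C$ the left side of \eqref{hat} is at least $\beta^{-1}(U(s')-U(s)/r)\chi_i(\ell)$. This contradicts \eqref{hat} if $i=N$, and its strict form if $i<N$.
\end{proof}

If $|U(s)|\le2M$, then $|p'|\le C$ and $|\int_0^{x_j}p|=|\phi_j|\le2M$ for a node $x_j\in[1,2]$. Hence $|s|\le s_*$ for a constant $s_*=s_*(M)\ge1$. For $0<|s|\le s_*$, let $J_s$ be the largest interval $[0,x]\subset[0,\ell]$ on which $|\phi_s|\le2M$. Define
\[
H=\frac{p^2}2-\frac{(1-\phi^2)^2}4,\qquad R=|p|+\frac{|1-\phi^2|}{\sqrt2},\qquad\zeta=\frac{R}{\sqrt2\,(1+|\phi|)^2}.
\]
The function $H$ is a first integral of the continuous problem. We now compute its discrete drift.

\begin{lemma}\label{drift}
Let $0<|s|\le s_*$. On every element meeting $J_s$ we have $R>0$, $|p-\bar p|\le C\sigma R$, $|H'|\le C\sigma R^2$ and
\begin{equation}\label{dH}
H_i-H_{i-1}=\frac{\sigma_i^2}{24}\big(f(\phi_i)^2-f(\phi_{i-1})^2\big)+O(\sigma_i^4).
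\end{equation}
In particular, the oscillation of $H$ on $J_s$ is at most $C_1\ell\sigma^2$ for some $C_1=C_1(M)\ge1$. If $|\phi|$ first reaches $1$ at $z$, then $p\phi>0$ and $|\phi|$ is increasing on $[z,\ell]$.
\end{lemma}
\begin{proof}
We have $|p|\le C\ell$ on $J_s$, so \eqref{step} gives $|\phi|\le2M+1$ on each element $I$ meeting $J_s$. There $|p'|+|R'|\le C\max_IR$, and hence $\max_IR\le2\min_IR$. Since $R(0)>0$, it follows that $R>0$ and that $p$ oscillates by at most $C\sigma R$ on $I$. Next,
\[
H'=p'(p-\bar p).
\]
This gives $|H'|\le C\sigma\min(1,R^2)$, so $H$ and $p$ are bounded. On $I$ the function $p$ is a polynomial with bounded derivatives. By the error formula of the trapezoidal rule,
\[
H_i-H_{i-1}=(p_i-p_{i-1})\Big(\frac{p_i+p_{i-1}}2-\bar p\Big)=\frac{\sigma_i^2}{12}\int_Ip'p''\,dx+O(\sigma_i^4),
\]
which is \eqref{dH}. Summation bounds the oscillation.

Finally, let $\phi(z)=1$. Then $R(z)=|p(z)|$, so $p$ has one sign on the elements containing $z$. The sign is positive because $\phi$ arrives from below. If $\phi_{i-1}\ge1$ and $p_{i-1}>0$, then \eqref{step} gives $\phi_i>\phi_{i-1}$, and $p'\ge0$ on that element. Induction completes the proof.
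\end{proof}

Suppose now that the orbit is close to the separatrix, in the sense that
\begin{equation}\label{small}
|H|\le3C_1\ell\sigma^2\quad\text{on }J_s .
\end{equation}
Since $\big||p|-|1-\phi^2|/\sqrt2\big|\le\sqrt{2|H|}\le R$, we have on $J_s$
\begin{equation}\label{zeta}
\zeta=\frac{\big|1-|\phi|\big|}{1+|\phi|}+O(\ell\sigma),\qquad |H|\le C\zeta^2 .
\end{equation}
At a point where $p=0$ or $|\phi|=1$ we have $R^2=2|H|$, so that $|H|=(16+o(1))\zeta^2$. On a subinterval of $J_s$ where $p\phi(\phi^2-1)$ has the constant sign $\pm$,
\begin{equation}\label{rate}
(\log\zeta)'=\pm\sqrt2+O(\ell\sigma).
\end{equation}
Indeed, if $p>0$ and $0<\phi<1$, then $R'/R=-\sqrt2\phi+O(\sigma)$ and $2\phi'/(1+\phi)=\sqrt2(1-\phi)+O(\ell\sigma)$. If $p>0$ and $\phi>1$, the two expressions are $\sqrt2\phi+O(\sigma)$ and $\sqrt2(\phi-1)+O(\ell\sigma)$. Subtraction gives \eqref{rate}. The other cases follow from the symmetries $\phi\mapsto-\phi$ and $x\mapsto-x$.

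\begin{lemma}\label{layer}
Assume $0<|s|\le s_*$ and \eqref{small}. Let $0\le z_0<z_1<\xi<z_2\le\ell$ be such that $\phi(z_0)=\phi(\xi)=p(z_1)=0$ and
\[
|\phi|<1\ \text{on }[0,z_2),\qquad\phi>0\ \text{on }(z_0,\xi),\qquad p<0\ \text{on }(z_1,z_2).
\]
Suppose that $p(z_2)=0$, or $\phi(z_2)=-1$, or $z_2=\ell$. Then
\begin{align}
-H(z_1)&=(16+o(1))\,e^{-\sqrt2(\xi-z_0)},\label{left}\\
H(z_2)-H(z_1)&=\Gamma(\xi)+O(\ell^3\sigma^3).\label{jump}
\end{align}
If $z_2=\ell$, then $|H(z_2)|\le Ce^{-2\sqrt2(\ell-\xi)}$. If $\phi(z_2)=-1$ and $|U(s)|\le2M$, then
\begin{equation}\label{right}
H(z_2)=\big(16\,\theta(|U(s)|)+o(1)\big)\,e^{-\sqrt2(\ell-\xi)} .
\end{equation}
\end{lemma}
\begin{proof}
At a zero of $\phi$ we have $\zeta=1+O(\ell\sigma)$ and $|p|=1/\sqrt2+o(1)$, and $\phi'$ has the sign of $p$. Hence $\phi<0$ on $(\xi,z_2]$. Also $p'<0$ on $(z_0,\xi)$, so $p>0$ on $(z_0,z_1)$. Integrating \eqref{rate}, we get $\zeta(z_1)=(1+o(1))e^{-\sqrt2(z_1-z_0)}$ and
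\begin{equation}\label{prof}
\zeta(x)=(1+O(\ell^2\sigma))\,e^{-\sqrt2|x-\xi|}\quad\text{on }[z_1,z_2].
\end{equation}
Multiplying the two expressions for $\zeta(z_1)$ gives \eqref{left}. The bound for $z_2=\ell$ follows from \eqref{zeta} and \eqref{prof}.

In the case of \eqref{right}, Lemma \ref{drift} and \eqref{rate} give $\zeta(z_2)=(1+o(1))\zeta(\ell)e^{-\sqrt2(\ell-z_2)}$. With $m=|\phi(\ell)|$ we have $|U(s)|=m+\beta(m^2-1)/\sqrt2+o(1)$. Thus $\zeta(\ell)=\theta(|U(s)|)+o(1)$, and multiplication by \eqref{prof} at $z_2$ proves \eqref{right}.

By \eqref{zeta} and \eqref{prof}, $\phi$ and $\phi'$ differ on $[z_1,z_2]$ by $O(\ell^2\sigma)$ from $\tanh((\xi-x)/\sqrt2)$ and its derivative. Therefore $(f(\phi)^2)'=g'(x-\xi)+O(\ell^2\sigma)$ there. Sum \eqref{dH} over the elements contained in $[z_1,z_2]$. The result is the corresponding part of $\Gamma(\xi)$, up to $O(\ell^3\sigma^3)$. On the incomplete elements at the ends $R^2\le C\ell\sigma^2$, so $H$ changes by $O(\ell\sigma^4)$. By \eqref{prof}, the total variation of $g(\cdot-\xi)$ over all omitted elements is $O(\ell\sigma^2)$. This proves \eqref{jump}.
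\end{proof}

The next two lemmas decide whether a barrier exists.

\begin{lemma}\label{nobarrier}
Suppose that \eqref{C1} holds or that the partition is uniform. If $|U(s)|\le1$, then $|U(s')|<M_-$ for all $s'$ between $0$ and $s$.
\end{lemma}
\begin{proof}
We may take $s>0$. If the claim fails, then $|U(s')|=M_-$ for some $s'\in(0,s)$. Let $(\phi,p)$ correspond to $s'$. If $p$ has no zero, then $\phi$ is increasing and $U(s')=M_-$, contrary to Lemma \ref{order}(ii).

So $p$ has a zero, and $H\le C_1\ell\sigma^2$ on $[0,\ell]$. If $|\phi(\ell)|\le1$, then $\beta\le1/2$ gives
\[
|U(s')|\le|\phi(\ell)|+\frac\beta{\sqrt2}(1-\phi(\ell)^2)+o(1)\le1+o(1)<M_- .
\]
Hence $|\phi|$ reaches $1$, for the first time at some $z_2$. There $H>0$, so \eqref{small} holds. Changing the sign of $\phi$ if necessary, we assume $\phi(z_2)=-1$.

By Lemma \ref{drift}, the last zero $z_1$ of $p$ precedes $z_2$. We have $p'(z_1)\le0$ and $|\phi(z_1)|=1-o(1)$, so $\phi(z_1)>0$. Let $z_0$ and $\xi$ be the zeros of $\phi$ adjacent to $z_1$. Then \eqref{left}, \eqref{right} and \eqref{Mpm} yield
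\begin{equation}\label{need}
|H(z_1)|+H(z_2)\ge(1-\eta/2-o(1))F(\xi).
\end{equation}
Together with \eqref{jump}, this contradicts \eqref{C1}.

Now let the partition be uniform. The map $\Psi:(\phi_{i-1},p_{i-1})\mapsto(\phi_i,p_i)$ is odd and is analytic in $(\phi,p,\sigma)$ on the bounded region concerned. It is symplectic, being generated by $\int(\phi'^2/2+(1-\phi^2)^2/4)\,dx$ over one element. It agrees with the time-$\sigma$ flow of $H$ up to $O(\sigma^2)$. For such maps, Benettin and Giorgilli \cite{BG} construct an analytic function $\tilde H$ with
\[
\tilde H=H+O(\sigma),\qquad\tilde H\circ\Psi-\tilde H=O(e^{-c/\sigma})
\]
on a fixed complex neighbourhood of that region. Taking the even part and subtracting a constant, we may assume $\tilde H(\pm1,0)=0$.

The points $(\pm1,0)$ are fixed by $\Psi$, and $(\Psi'-I)^{-1}=O(1/\sigma)$ there. Differentiating the second relation gives $\nabla\tilde H(\pm1,0)=O(e^{-c/\sigma})$, with a smaller $c$. Consequently $\tilde H=H+O(\sigma R^2+e^{-c/\sigma})$ near these points. We apply this at the nodes nearest to $z_1$ and $z_2$, recalling that $R(z_j)^2=2|H(z_j)|$. It follows that $|H(z_1)|+H(z_2)\le C\ell\sigma^{-1}e^{-c/\sigma}$. Since $\sigma\le\ell^{-7}$, this contradicts \eqref{need} and \eqref{bounds}.
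\end{proof}

\begin{lemma}\label{barrier}
If \eqref{C2} holds, there is $s$ such that $U(s)=-M_+$ and $\phi_s>0$ on $(0,1]$.
\end{lemma}
\begin{proof}
Take $\xi$ from \eqref{C2}. By \eqref{bounds}, $F(\xi)\le\sigma^2$, so both $\xi$ and $\ell-\xi$ tend to infinity with $\ell$.

Choose $s_1\in(0,1)$ such that $H(0)=-2C_1\ell\sigma^2$. Then \eqref{small} holds and $H\le-\ell\sigma^2$. Hence $|\phi|<1$ and $c\sqrt\ell\,\sigma\le\zeta\le2$ on $[0,\ell]$. Suppose that $\phi>0$ on $(0,\xi]$. Then $p$ decreases there, and \eqref{rate}, used on at most two subintervals, gives $e^{\sqrt2\xi}\le C/(\ell\sigma^2)$. This contradicts $F(\xi)\le\sigma^2$. So $\phi_{s_1}$ has a zero in $(0,\xi]$.

For $s=1$ we have $H=1/4+o(1)$ on $J_s$, so the solution is increasing and $U(1)>0$. Let $s_2\in[s_1,1)$ be the largest parameter in $[s_1,1]$ for which $\phi_s$ has a zero in $(0,\xi]$, and let $\phi=\phi_{s_2}$. Then $\phi\ge0$ on $[0,\xi]$. Before its first positive zero, $\phi$ stays below $1$ by Lemma \ref{drift}, and $p$ vanishes at some $z_1$. As $H(z_1)<0$ and $H(0)\ge-2C_1\ell\sigma^2$, condition \eqref{small} holds. Thus $\phi$ changes sign at each interior zero, and the first positive zero is $\xi$.

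Let $z_2$ be the first point after $\xi$ where $p=0$, $\phi=-1$ or $x=\ell$. Lemma \ref{layer} with $z_0=0$, together with \eqref{C2}, gives
\[
H(z_2)\ge16(1+\eta)\,\theta e^{-\sqrt2(\ell-\xi)} .
\]
This excludes $p(z_2)=0$, and by Lemma \ref{layer} it also excludes $z_2=\ell$. Hence $\phi(z_2)=-1$ and $U(s_2)<-1$. By \eqref{right} and \eqref{Mpm}, $|U(s_2)|\le M_+$ is impossible. So $U(s_2)<-M_+$, and $U(s)=-M_+$ for some $s\in(s_2,1)$. This $\phi_s$ is positive on $(0,\xi]$ by the choice of $s_2$.
\end{proof}

\section{Stabilization.}
We begin with the linear problem, for which (A1) is not needed. The proof recovers the state from time derivatives of the boundary output, as in the flatness method \cite{MRR}, and ends with the telescoping argument of \cite{Mi}.

\begin{lemma}\label{linear}
Let $\ell>0$, $0<\beta\le\ell$, $0\le q(x)\le q_0$, $\sigma^2q_0\le1$ and $0<T\le1$. For every $w(0)\in S_h$ there is $v$, with $v(0)=0$ and $\norm{v'}_{L^\infty(0,T)}\le e^{C/T}\norm{w(0)}$, such that the solution of
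\[
w_t+A_hw+P_h(qw)=v\,A_hD
\]
vanishes at time $T$. The constant $C$ depends only on $\ell$ and $q_0$.
\end{lemma}
\begin{proof}
The operator $L=A_h+P_hq$ is symmetric and positive on $S_h$. Let $Le=\lambda e$, and define $p$ by $p'=(q-\lambda)e$ and $p(\ell)=-e(\ell)/\beta$. Then $e'=\bar p$. On the $i$th element, with local coordinate $r\in[0,1]$, this gives
\[
d_i(\lambda)e_{i-1}=\Big(1-\sigma_i^2\int_0^1r^2(\lambda-q)dr\Big)e_i-\sigma_ip_i,\qquad d_i(\lambda)=1+\sigma_i^2\int_0^1r(1-r)(\lambda-q)dr,
\]
and $p_{i-1}=p_i+\sigma_i\int_0^1(\lambda-q)e\,dr$. Thus $d_i(\lambda)(e_{i-1},p_{i-1})$ is obtained from $(e_i,p_i)$ by a matrix which is polynomial in $\lambda$. For complex $\lambda$ put $\kappa^2=1+q_0+|\lambda|$. In the norm $\kappa|e|+|p|$, this matrix is bounded by $e^{C\kappa\sigma_i}$, and so is $|d_i(\lambda)|$.

Let $Q=\prod_id_i$. Multiplying over the elements and using $\sum\sigma_i=\ell$, we find a polynomial $\Pi(x,\lambda)=\sum_n\Pi_n(x)\lambda^n$ such that
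\[
Q(\lambda)e(x)=\Pi(x,\lambda)\,e(\ell)/\beta\quad\text{for all eigenpairs},\qquad|\Pi(x,\lambda)|\le Ce^{C|\lambda|^{1/2}}\quad\text{on }\mathbb C .
\]
Cauchy's estimate on $|\lambda|=n^2$ gives $|\Pi_n|\le C^{n+1}/(n!)^2$. Moreover $Q(\lambda)\ge\prod_i(1-\sigma_i^2q_0/6)\ge c$ for $\lambda\ge0$. For $z(t)=e^{-tL}z(0)$ and $\omega(t)=z(t,\ell)/\beta$, we conclude that
\begin{equation}\label{flat}
\norm{z(t)}\le C\norm{Q(L)z(t)}\le\sum_{n\ge0}\frac{C^{n+1}}{(n!)^2}|\omega^{(n)}(t)| .
\end{equation}

Put $\Omega(t)=\int_0^t\omega$. Take $0\le t_1<t_2\le T$, and let $\tau=t_2-t_1$ and $I=\norm\Omega_{L^1(t_1,t_2)}$. Since $\omega=(Lz-qz,D)$, we have $|\omega|\le C\norm{z(t_1)}/\tau$ on the complex disk $|t-t_2|\le\tau/2$. On the segment $[t_2-\tau/4,t_2]$ we use
\[
\norm{\Omega'}_\infty\le C\big(\tau^{-2}\norm\Omega_{L^1}+\norm\Omega_{L^1}^{1/3}\norm{\Omega''}_\infty^{2/3}\big)
\]
to get $|\omega|\le C\tau^{-2}I^{1/3}\norm{z(t_1)}^{2/3}$. The two-constants theorem extends this bound to $|t-t_2|\le\tau/4$, with a smaller absolute exponent $\vartheta>0$ in place of $1/3$. Cauchy's estimate and \eqref{flat} now give
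\[
\norm{z(t_2)}\le e^{C/\tau}I^{\vartheta}\norm{z(t_1)}^{1-\vartheta}.
\]
By Young's inequality, there is $C_2$ such that $e^{-C_2/\tau}\norm{z(t_2)}-e^{-(C_2+1)/\tau}\norm{z(t_1)}\le I$. We sum over consecutive intervals running from $T$ down to $0$, whose lengths decrease by the factor $C_2/(C_2+1)$. The sum telescopes to
\[
\norm{z(T)}\le e^{C/T}\norm\Omega_{L^1(0,T)} .
\]
For $v(0)=0$ we have $(w(T),z(0))=(w(0),z(T))+\int_0^Tv'(t)\Omega(T-t)\,dt$. The Hahn--Banach theorem provides $v'$.
\end{proof}

\begin{theorem}\label{local}
Let $\ell,T>0$. There are $\rho,C>0$, depending only on $\ell,T,M$, with the following property. Let $0<\epsilon\le1$, and let $\phi$ be a steady state of \eqref{scaled} for a constant input $U$, with $\norm\phi_\infty\le M$ and $3\sigma^2\norm\phi_\infty^2\le1$. If $\norm{y(0)-\phi}\le\rho$, there is an input such that
\[
y(T)=\phi,\qquad\norm{y(t)-\phi}+|u(t)-U|\le C\norm{y(0)-\phi}\quad\text{on }[0,T].
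\]
For $\phi=0$ there is no condition on the partition.
\end{theorem}
\begin{proof}
We may take $T\le1$. The differences $w=y-\phi$ and $v=u-U$ satisfy
\[
w_t+A_hw+P_h(3\phi^2w)-w=v\,A_hD-P_h(3\phi w^2+w^3).
\]
Consider an interval $[0,\tau]$ with $\tau\le1$. Lemma \ref{linear}, applied to $e^{-t}w$, gives a control $v$ which steers the linear part to zero and satisfies $\kappa:=\norm{w(0)}+\norm v_{W^{1,\infty}}\le e^{C/\tau}\norm{w(0)}$.

Let $X=\sup_t(\norm w+t^{1/4}\norm w_\infty)$. We have $\norm{E_h(t)}_{L^2\to L^\infty}\le Ct^{-1/4}$ and $\norm{3\phi w^2+w^3}\le Ct^{-1/2}(X^2+X^3)$. Duhamel's formula for $w-vD$ and Gronwall's inequality give $X\le C(\kappa+X^2+X^3)$. For small $\kappa$, a continuity argument yields $X\le C\kappa$. Only the nonlinear terms contribute to $w(\tau)$, so $\norm{w(\tau)}\le C\kappa^2$.

Repeat this on consecutive intervals of lengths $(T/3)(2/3)^n$, $n\ge0$. For a suitable $C_3$, the norms $r_n$ of $w$ at their left ends satisfy $r_{n+1}\le e^{C_3(3/2)^n}r_n^2$, and $\kappa_n\le e^{C_3(3/2)^n}r_n$. The numbers $\tilde r_n=e^{2C_3(3/2)^n}r_n$ then obey $\tilde r_{n+1}\le\tilde r_n^2$. If $\rho$ is small, it follows that $\kappa_n\le\tilde r_0$ for all $n$ and that $\kappa_n\to0$.
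\end{proof}

We now combine this theorem with the path method of \cite{CT}.

\begin{theorem}\label{global}
Assume (A1). If \eqref{C1} holds, or if the partition is uniform, then the scheme has property (S).
\end{theorem}
\begin{proof}
Take $\rho$ and $C$ from Theorem \ref{local} with $T=1$, and decrease $\rho$ so that $C\rho\le M-M_-$. If $\norm{y(0)}\le\rho$, that theorem applies with $\phi=0$.

Otherwise we start with $u=0$. Then
\[
\tfrac12\tfrac d{dt}\norm y^2+a(y,y)+\norm y_{L^4}^4=\norm y^2 .
\]
Hence $\norm{y(t)}\le\max(\norm{y(0)},\sqrt\ell)$ for all $t$, and $\norm{y(t)}^2\le C\ell$ for $t\ge1$, with an absolute constant. The energy $\frac12a(y,y)+\frac14\norm{1-y^2}^2$ is at most $C\ell$ at some time in $[1,2]$, and its derivative is $-\norm{y_t}^2$. Therefore $\norm{y(t)}_\infty\le C\sqrt\ell\le\ell$ for $t\ge2$. Given $T_1>0$, there is also $t_1\in[2,2+T_1]$ with $\norm{y_t(t_1)}^2\le C\ell/T_1$.

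At time $t_1$ define $p$ by $p'=y_t-f(y)$ and $y(\ell)+\beta p(\ell)=0$. The scheme says that $y'=\bar p$. Comparing with \eqref{shoot} for $s=p(0)$ by the discrete Gronwall inequality, we obtain
\[
\norm{y(t_1)-\phi_s}+|U(s)|\le C(\ell)\,T_1^{-1/2}.
\]
Fix $T_1$ so that the right side is at most $\min(1,\rho)$. By Lemma \ref{nobarrier}, all steady states $\phi_{s'}$ with $s'$ between $s$ and $0$ have $|U(s')|<M_-$. Since $|s|\le s_*$ and $s'\mapsto\phi_{s'}$ is Lipschitz, this path contains a chain from $\phi_s$ to $0$ with at most $C(\ell,M)/\rho+1$ steps, each of length at most $\rho$. Theorem \ref{local} moves the solution to $\phi_s$ and then along the chain, with admissible inputs. Afterwards we take $u=0$. After $t_1$ the state and the input are bounded by a constant, and $\norm{y(0)}>\rho$, so the estimate in (S) follows.
\end{proof}

\section{Loss of Stabilizability.}
The following two lemmas replace the maximum principle. The first is stated on an interval of arbitrary length, because it will be applied after a further scaling.

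\begin{lemma}\label{compare}
There are absolute constants $K_0$ and $b_0$ with the following property. Let $b\ge b_0$, $1\le\ell\le b$, $e^{-b}\le\beta\le b$ and $\sigma\le b^{-K_0}$. Divide $(0,\ell)$ into equal blocks with length in $[1/(2b),1/b]$. Let $q$ and $\mu$ be measurable, with $|q(t,x)|\le1$ and $1/b\le\mu(t)\le b$. Then the solution of
\[
w_t+A_hw=P_h(qw)+\mu\,A_hD,\qquad w(0)=0,
\]
satisfies $\int_Bw(n,x)\,dx\ge0$ for every block $B$ and every integer $n\ge0$.
\end{lemma}

\begin{lemma}\label{sup}
Assume (A1) and (A2). Let $y$ solve \eqref{scaled} with an admissible input and $y(0)=\phi_s$, where $U(s)=-M_+$. Then $\norm{y(t)}_\infty\le\ell^{K_1}$ for all $t\ge0$, with an absolute constant $K_1\ge1$.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}\label{negative}
Assume (A1), (A2) and \eqref{C2}. Then the scheme has property (N).
\end{theorem}
\begin{proof}
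Let $\phi$ be the steady state of Lemma \ref{barrier}. Take $y(0)=\phi$ and any admissible input. Then $w=y-\phi$ solves the equation of Lemma \ref{compare} with
\[
q=1-y^2-y\phi-\phi^2,\qquad\mu=u+M_+\in[M_+-M,\,3M].
\]
By Lemma \ref{sup}, $|q|\le\Lambda^2$ for $\Lambda=\ell^{K_1+1}$. Replace $x$ by $\Lambda x$ and $t$ by $\Lambda^2t$. The potential is then bounded by $1$. The length, the penalty and the mesh size become $\Lambda\ell$, $\Lambda\beta$ and $\Lambda\sigma$.

We fix $K\ge8$ with $K\ge(K_0+1)(K_1+3)$. Lemma \ref{compare} now applies with $b=\Lambda\ell^2$. In the variables of \eqref{scaled}, the first block $B$ lies in $(0,1]$, and
\[
\int_By(n\Lambda^{-2},x)\,dx\ge\int_B\phi\,dx>0\qquad\text{for all }n\ge0 .\qedhere
\]
\end{proof}

\section{Critical Mesh Size and Examples.}
We can now state the main result, in the original variables.

\begin{theorem}\label{main}
Let $M>1$ and $\eta\in(0,1)$. There is $\ell_0$ such that the following holds whenever $\ell=\sqrt{\alpha/\nu}\ge\ell_0$ and $0<\epsilon\le1/(2\ell)$, with $h^*$ given by \eqref{hstar}.
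\begin{itemize}
\item[(i)] On every partition with $h\le(1-\eta)h^*$, the scheme \eqref{fem} has property (S).
\item[(ii)] If $\epsilon\ge e^{-\ell^2}$, there is a partition with $h\le(1+\eta)h^*$ and $h/\min h_i\le3/\sqrt\eta$ on which \eqref{fem} has property (N).
\end{itemize}
\end{theorem}
\begin{proof}
Since $h^*$ is exponentially small, (A1) holds in both cases.

(i) By \eqref{bounds}, for every $\xi$,
\[
\Gamma(\xi)+\ell^4\sigma^3\le(1+o(1))\frac{\sigma^2}{81}\le(1+o(1))(1-\eta)^2F(\xi).
\]
So \eqref{C1} holds, and Theorem \ref{global} applies.

(ii) Take $\xi=\ell/2-(\log\theta)/\sqrt8$, for which $F(\xi)=(\ell h^*)^2/81$. The three critical points of $g(\cdot-\xi)$ divide $(0,\ell)$ into four intervals. Put $\hat\sigma=(1+\eta)\ell h^*$. On the two intervals where $g(\cdot-\xi)$ increases, use the coarsest uniform partition with elements of length at most $\hat\sigma$. On the other two, do the same with $\hat\sigma\sqrt\eta/2$. Then (A2) holds, and
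\[
\Gamma(\xi)=\Big(1-\frac\eta4+o(1)\Big)\frac{\hat\sigma^2}{81}=\Big(1-\frac\eta4+o(1)\Big)(1+\eta)^2F(\xi).
\]
Since $(1-\eta/4)(1+\eta)>1$ and $\ell^4\sigma^3=o(F(\xi))$, condition \eqref{C2} follows. Theorem \ref{negative} applies.
\end{proof}

The exponential requirement also arises on ordinary graded meshes.

\begin{example}\label{graded}
Let $X\in C^2[0,1]$ satisfy $X(0)=0$, $X(1)=1$ and $X'>0$, and take the nodes $X(i/N)$. Assume (A1), where $\ell_0$ may also depend on $X$.
\begin{itemize}
\item[(i)] If $X''>0$ on $[0,1]$, so that the elements grow towards the actuator, the scheme has property (S).
\item[(ii)] If $X''<0$ on $[0,1]$, $\epsilon\ge e^{-\ell^2}$ and $N\le e^{\ell/\sqrt8}$, the scheme has property (N).
\end{itemize}
\end{example}
\begin{proof}
Put $\omega=(X'\circ X^{-1})^2$, so that $\omega'=2X''\circ X^{-1}$. The scaled element containing $x$ has squared length $(\ell/N)^2(\omega(x/\ell)+O(1/N))$. Integration by parts gives
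\[
\Gamma(\xi)=-\frac{\ell}{24N^2}\int_0^\ell\omega'(x/\ell)\,g(x-\xi)\,dx+O\big(\sigma^3+\sigma^2F(\xi)\big),
\]
because the boundary terms satisfy $g(\xi)+g(\ell-\xi)\le CF(\xi)$. The first term has the sign of $-X''$ and modulus at least $c\ell/N^2$, while $\ell^4\sigma^3=o(\ell/N^2)$. In case (i) this gives \eqref{C1}. In case (ii) we have $F(\ell/2)\le32e^{-\ell/\sqrt2}\le32/N^2$, so \eqref{C2} holds at $\xi=\ell/2$. The mesh ratio is bounded, so (A2) holds as well.
\end{proof}

\begin{remark}
Reflection of the interval exchanges the two cases of Example \ref{graded}. A partition and its mirror image can therefore have opposite stabilization properties, however slight the fixed grading is.
\end{remark}

\begin{remark}
The constants $\ell_0$ and $K$ have not been computed, and the global results do not cover $h>\ell^{-K}$. The bound $M$ is arbitrary but fixed, and $h^*$ stays below $36\sqrt2\,\ell^{-1}e^{-\ell/\sqrt8}$ for all $M$. We do not claim that a linear integral feedback is globally stabilizing below the threshold.
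\end{remark}

\appendix
\section{Appendix.}
We first collect resolvent estimates, for $\ell\ge1$ and $\sigma\le1$. Constants are absolute, except in the proof of Lemma \ref{sup}, where they may depend on $M$.

Let $\norm v_\gamma=\norm{e^{\gamma(x-\ell)}v}$ and $W_\gamma v=I_h(e^{\gamma(x-\ell)}v)$. If $|\gamma|\sigma\le1$, then $\norm{W_\gamma v}$ and $\norm v_\gamma$ are equivalent on $S_h$. For $|\arg z|\le3\pi/4$ put
\[
\mathcal B_z(v,\chi)=z(v,\chi)+a(v,\chi),\qquad\mathcal N_z(v)^2=|z|\norm v^2+\norm{v'}^2 .
\]
Conjugation by $W_\gamma$ multiplies the off-diagonal entries of the element matrices by $e^{\pm\gamma\sigma_i}$, and leaves the penalty term unchanged. Hence, for $|z|\ge\gamma^2$,
\[
|\mathcal B_z(W_{-\gamma}v,W_\gamma\chi)-\mathcal B_z(v,\chi)|\le C|\gamma|(\sigma+|z|^{-1/2})\,\mathcal N_z(v)\mathcal N_z(\chi).
\]
So the conjugated form is coercive when $|\gamma|\sigma\le c$ and $|z|\ge1+C_4\gamma^2$. In this range $\norm{(z+A_h)^{-1}P_h}_\gamma\le C/|z|$.

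The function $r_z=(z+A_h)^{-1}A_hD$ solves $\mathcal B_z(r_z,\chi)=\beta^{-1}\chi(\ell)$. Let $\psi\in S_h$ rise linearly from $0$ to $1$ on a final interval with length in $[|z|^{-1/2},|z|^{-1/2}+\sigma]$, and vanish elsewhere. Testing the conjugated equation with $W_\gamma r_z-\psi$ and with $W_\gamma r_z$, we get
\begin{equation}\label{res}
\mathcal N_z(W_\gamma r_z)^2\le C\min\big(|z|^{1/2}+\sigma|z|,\ \beta^{-1}\big).
\end{equation}
The kernel $k_h(t)=A_hE_h(t)D$ is the inverse Laplace transform of $r_z$. We integrate along the boundary of $\{|\arg z|\le3\pi/4,\ |z|\ge1/t\}$. For $t\le(1+C_4\gamma^2)^{-1}$ this gives
\begin{equation}\label{semi}
\norm{E_h(t)}_\gamma\le C,\qquad\norm{k_h(t)}_\gamma\le\frac Ct\min\big(t^{1/4}+\sigma^{1/2},\ (t/\beta)^{1/2}\big).
\end{equation}
Let $A$, $E(t)$ and $k(t)$ be the continuous counterparts of $A_h$, $E_h(t)$ and $k_h(t)$. They satisfy the same bounds with $\sigma=0$.

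\begin{proof}[Proof of Lemma \ref{sup}]
Take $\gamma=0$. We have $\norm{r_z}_\infty^2\le2|z|^{-1/2}\mathcal N_z(r_z)^2$. By (A2) we also have the inverse estimate $\norm{r_z}_\infty^2\le C\ell\sigma^{-1}\norm{r_z}^2$, which we use for $|z|\ge\sigma^{-2}$. Then \eqref{res} yields
\[
\norm{k_h(t)}_\infty\le Ct^{-1}\min(\ell^{1/2},\ t^{1/4}\beta^{-1/2})\qquad(t\le1).
\]
For $t\ge1$, $\norm{k_h(t)}_\infty\le Ct^{-5/4}\norm D$. Since $\beta\ge e^{-\ell^2}$, it follows that $\int_0^\infty\norm{k_h}_\infty dt\le C\ell^{5/2}$. Thus
\[
Y(t)=-M_+D+\int_0^tk_h(t-t')\big(u(t')+M_+\big)dt'
\]
satisfies $\norm Y_\infty\le\ell^3$. The remainder $v=y-Y$ solves $v_t+A_hv=P_hf(Y+v)$ with $v(0)=A_h^{-1}P_hf(\phi_s)$. In particular $a(v(0),v(0))\le C\ell^3$.

Below, $\ell^{O(1)}$ denotes a power of $\ell$ with an absolute exponent. Since $(f(Y+v),v)\le\ell^{O(1)}-\norm v^2$, testing with $v$ gives $\norm v\le\ell^{O(1)}$. Testing with $A_hv$ and using $\norm v_{L^6}^6\le4\norm v^4\norm{v'}^2$, we obtain
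\[
\tfrac d{dt}a(v,v)+\norm{A_hv}^2\le\ell^{O(1)}\big(1+a(v,v)\big).
\]
As $a(v,v)\le\norm v\norm{A_hv}$, this implies $a(v,v)\le\ell^{O(1)}$ for all $t$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Write $w(n+1)=\mathcal U_hw(n)+Y_h$. Here $\mathcal U_h$ is the homogeneous propagator composed with $P_h$, and $Y_h$ is the response to $\mu$. Let $\mathcal U$ and $Y$ be the same objects for the continuous problem with the same $q$ and $\mu$. For blocks $B,B'$ put $G(B,B')=e^{-\operatorname{dist}(B,B')^2/4}$, and define $G(B,\ell)$ likewise.

\emph{Step 1: a Gaussian error bound.} In one dimension $A_h^{-1}P_h=I_hA^{-1}$. So $\mathcal T=A^{-1}$ and $\mathcal T_h=A_h^{-1}P_h$ satisfy $\norm{\mathcal T-\mathcal T_h}\le\sigma^2$. The identity
\[
(z+A)^{-1}-(z+A_h)^{-1}P_h=(1+z\mathcal T_h)^{-1}(\mathcal T-\mathcal T_h)(1+z\mathcal T)^{-1}
\]
and contour integration give $\norm{E_h(t)-E(t)}\le C\min(1,\sigma^2/t)$ and $\norm{k_h(t)-k(t)}\le C\sigma^2t^{-2}\norm D$. We use \eqref{semi} for $t\le\sigma$, together with $\beta\ge e^{-b}$ and $\sigma\le b^{-K_0}$. This gives $\int_0^1\norm{k_h-k}\,dt\le C\sigma^{1/4}$.

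Divide $[n,n+1]$ into $\lceil1+4C_4b^2\rceil$ equal steps, and apply Duhamel's formula on one step. By \eqref{semi}, the propagators and responses are bounded by $Cb$ in $\norm\cdot_\gamma$ for $|\gamma|\le2b$. The differences between their discrete and continuous versions are at most $Cb\sigma^{1/4}$ for $\gamma=0$. By Stein--Weiss interpolation, these differences are at most $Cb\sigma^{1/8}$ for $|\gamma|\le b$.

The weighted energy identity bounds the continuous propagator over a time $t$ by $e^{(\gamma^2+1)t}$. Composing the steps, we get
\[
\norm{\mathcal U_h-\mathcal U}_\gamma+\norm{Y_h-Y}_\gamma\le\varrho\,e^{\gamma^2}\quad(|\gamma|\le b),\qquad\varrho=b^C\sigma^{1/8}.
\]
Following Davies \cite{Da}, we take $|\gamma|$ equal to half the relevant distance, with the appropriate sign. Then
\begin{equation}\label{gauss}
\norm{\mathcal U_h-\mathcal U}_{L^2(B')\to L^2(B)}\le\varrho\,G(B,B'),\qquad\norm{Y_h-Y}_{L^2(B)}\le\varrho\,G(B,\ell).
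\end{equation}

\emph{Step 2: bounds for the continuous problem.} Let $d(x)=\min(x,\ell-x,1)$. For $1/2\le t\le1$, the Dirichlet heat kernel of $(0,\ell)$ is at least $c\,d(x)d(x')e^{-|x-x'|^2/(4t)}$; see \cite{PSZ}. By the method of images, the Neumann kernel at time $1$ is at most $Ce^{-|x-x'|^2/4}$. The Gaussians vary by a bounded factor over blocks of length at most $1/b$. By the maximum principle, for $x\in B$ and $x'\in B'$,
\begin{equation}\label{kernel}
\begin{gathered}
c\,d(x)d(x')\,G(B,B')\le\mathcal U(x,x')\le C\,G(B,B'),\\
b^{-C}d(x)\,G(B,\ell)\le Y(x)\le Cb\,G(B,\ell).
\end{gathered}
\end{equation}
For the second line, the maximum principle reduces the claim to $q=0$, $\mu=1$ and $n=0$. The upper bound then comes from the supersolution $\operatorname{erfc}((\ell-x)/(2\sqrt t))$. For the lower bound, use the subsolution $\frac13(x-\ell+bt)_+^2$ up to time $b^{-2}$, and the Dirichlet kernel afterwards.

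\emph{Step 3: an invariant set.} For a function $w$ put $m_B=\int_Bd\,w_+$. With parameters $\Theta\ge1\ge\kappa>0$, consider the conditions
\begin{equation}\label{cone}
\norm w_{L^2(B)}\le\Theta\,m_B,\qquad\norm{w_-}_{L^1(B)}\le\kappa\,m_B\qquad\text{for all blocks }B.
\end{equation}
They imply $\int_Bw\ge0$, and they hold for $w(0)=0$. Assume that they hold for $w=w(n)$. Splitting $B$ at the level $d=\Theta^{-2/3}$ gives $\norm{w_+}_{L^1(B)}\le3\Theta^{2/3}m_B$. Put
\[
Z=\mathcal Uw+Y,\qquad\mathcal E_B=G(B,\ell)+\sum_{B'}G(B,B')\,m_{B'} .
\]
By \eqref{gauss} and \eqref{kernel}, there is an absolute exponent $j\ge1$ such that, on $B$,
\[
Z\ge(b^{-j}d-b^j\kappa)\,\mathcal E_B,\qquad|Z|\le b^j\Theta^{2/3}\mathcal E_B,\qquad\norm{w(n+1)-Z}_{L^2(B)}\le\varrho\,\Theta\,\mathcal E_B .
\]
Choose $\kappa=b^{-4j-6}$ and $\Theta=b^{6j+18}$. Then choose $K_0$ so large that $\varrho\Theta\le\kappa^2$.

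Since $\int_Bd^2\ge b^{-4}$, the mass $m_B'$ of $w(n+1)$ satisfies $m_B'\ge\int_Bd\,w(n+1)\ge b^{-j-5}\mathcal E_B$. The function $Z$ can be negative only where $d\le b^{2j}\kappa$. Therefore
\begin{align*}
\norm{w(n+1)_-}_{L^1(B)}&\le3b^{3j}\kappa^2\,\mathcal E_B\le\kappa\,m_B',\\
\norm{w(n+1)}_{L^2(B)}&\le2b^j\Theta^{2/3}\,\mathcal E_B\le\Theta\,m_B' .
\end{align*}
So \eqref{cone} holds for $w(n+1)$, and induction completes the proof.
\end{proof}

\end{document}
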